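# Bounding Decisive Errors by Independent Coin Flips: a Reversible Predictor Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The founding theorem of conformal prediction says that the errors of an online conformal predictor are bounded by independent coin flips of a chosen bias $\epsilon$. We prove its counterpart for classifiers that may refuse, counting only the predictions actually made. The data are i.i.d., the label set is finite, and every label is revealed after its round. For every distribution and every underlying learner, the errors of our predictor are bounded, term by term, by independent Bernoulli($\epsilon$) variables, with no exceptional event.

The guarantee costs few refusals, provided that some rule has error rate below a level $\epsilon_0<\epsilon$ fixed in advance. One version attains, asymptotically, the smallest refusal rate of any measurable rule. For a fixed classifier and a continuous score whose error curve crosses $\epsilon$ smoothly, another version makes $J$ predictions with only $O(\log^3 J)$ more expected refusals than the best threshold. We show that order $\log J$ is unavoidable, and that $\epsilon_0$ cannot be replaced by $\epsilon$. The predictor is a reversible queue, and its reversibility lets us reorder used examples into a calibration sample that is exactly independent of all past errors.

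## 1 INTRODUCTION

**Motivation.** A classifier can lower its error rate by refusing difficult cases. Its user then cares about the remaining predictions, which are called *decisive*. Anonymous (2016) set out to transfer the guarantees of conformal prediction to these predictions.

The literal transfer, a distribution-free bound on the error probability given that a particular round is decisive, is impossible (Section 2.3). Later work therefore bounds an expected proportion, or a long-run rate, or certifies a rule outside an event of probability $\delta$. Conformal prediction gives more: it bounds the joint law of the entire error sequence. We show that decisive predictions admit this full guarantee at a vanishing cost in refusal rate.

**Applications.** Think of a system that answers some queries and sends the rest to a person. Its operator may care about the next answer, the worst run of consecutive mistakes, or the number of mistakes in any window of answers. Under our guarantee, every event that becomes more likely when errors are added is at most as likely as it would be for independent $\epsilon$-coins.

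**Organization & Contributions.** Section 2 defines the problem and reviews earlier work. Section 3 gives the predictor and proves the following.

- For every i.i.d. source and every learner, the decisive errors are dominated by independent Bernoulli($\epsilon$) variables (Theorem 3.1).
- Suppose some rule has error rate below $\epsilon_0$, and the learner supplies two rules with error rates just below and just above $\epsilon$, in the sense of Section 3.3. Then exact validity adds $O(\log J)$ expected refusals to the learner's own cost over $J$ decisive predictions (Theorem 3.5).
- Under the same $\epsilon_0$ condition, the excess refusals are $o(J)$ against all measurable rules and $O(\sqrt J\log J)$ against a VC class containing such a rule. They are $O(\log^3J)$ against the thresholds of a score with a smooth crossing. In the last case the errors *equal* the independent coins for all but finitely many predictions (Corollary 3.7).

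Section 4 proves the two lower bounds, and Section 5 discusses the limits of the results.

## 2 PROBLEM DESCRIPTION & BACKGROUND

We first fix the protocol and the guarantee. We then compare the guarantee with those in the literature.

### 2.1 Online Classification with Refuse Option

Examples $Z_t=(X_t,Y_t)$ are i.i.d. from an unknown law $\mathcal D$. The object space is standard Borel, and $2\le|\mathcal Y|<\infty$. In round $t$ a possibly randomized predictor sees $X_t$, outputs $\hat Y_t\in\mathcal Y\cup\{\varnothing\}$, and then sees $Y_t$. The symbol $\varnothing$ is a refusal.

Let $T_j$ be the round of the $j$-th decisive prediction, with $T_j=\infty$ if there is none. Thus $T_J-J$ counts refusals. Put $\mathrm{err}_j=1$ if the $j$-th decisive prediction exists and is wrong, and $\mathrm{err}_j=0$ otherwise.

A *rule* $f$ maps an object and an independent uniform seed to $\mathcal Y\cup\{\varnothing\}$. We treat the seed as part of the example. A rule may also *write off* some of its decisive predictions, as a function of the object and seed. The *charge* of a decisive prediction is 1 if it is wrong or written off, and 0 otherwise. Define the coverage, error mass and error rate of $f$ by

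$$c(f)=P(\text{decisive}),\qquad e(f)=P(\text{decisive with charge }1),\qquad R(f)=e(f)/c(f).$$

The best coverage available to someone who knows $\mathcal D$ is

$$c^*=\sup\{c(f): e(f)\le\epsilon\, c(f)\}.$$

This is the error-reject tradeoff of Chow (1970). We call $\mathcal D$ *$\epsilon_0$-feasible* if $e(f)<\epsilon_0c(f)$ for some rule $f$.

### 2.2 Controlling the Decisive Errors

**Definition 2.1.** A predictor is *valid at level $\epsilon$* if, for every $\mathcal D$, its run can be coupled with independent Bernoulli($\epsilon$) variables $\xi_1,\xi_2,\ldots$ so that, almost surely,

$$\mathrm{err}_j\le\xi_j\quad\text{for all }j.\tag{1}$$

This is conservative validity in the sense of Vovk et al. (2005), with decisive predictions in place of rounds. It gives $P(\mathrm{err}_j=1)\le\epsilon$ for every $j$. It also gives $V_J=\sum_{j\le J}\mathrm{err}_j$ every upper tail bound of a Bernoulli walk, including those that are uniform in time.

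Every valid predictor satisfies

$$\mathbb E\,T_J\ge J/c^*.\tag{2}$$

Indeed, suppose $\mathbb E T_J<\infty$, and let $f_t$ be the rule used in round $t$. The mixture $\mathbb E[\sum_{t\le T_J}f_t]/\mathbb ET_J$ is a rule with coverage $J/\mathbb ET_J$ and error mass $\mathbb EV_J/\mathbb ET_J\le\epsilon J/\mathbb ET_J$. Its coverage is therefore at most $c^*$.

### 2.3 Conformal Prediction and Earlier Guarantees

An online conformal predictor outputs a set $\Gamma_t$ of labels in each round. The following result is our model.

**Theorem 2.2.** *(Vovk, 2002) For i.i.d. data, the indicators of $Y_t\notin\Gamma_t$ for a smoothed conformal predictor at level $\epsilon$ are independent Bernoulli($\epsilon$) variables.*

Vovk (2004) combined this property with asymptotic optimality. Refusing whenever $\Gamma_t$ is not a singleton does not give (1), because the errors may concentrate on the singletons.

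The conjugate predictor of Anonymous (2016) predicts the most conforming label when the runner-up is sufficiently non-conforming. It picks the most permissive threshold whose calibration counts, $E$ errors among $C$ decisive predictions, satisfy $(E+1)/(C+1)\le\epsilon$. Theorem 3.1 of that manuscript asserts that $P(\hat Y\ne Y\mid\hat Y\ne\varnothing)\le\epsilon$.

For binary labels and $\epsilon<1/2$, only permanent refusal has this property for every $\mathcal D$. If the labels are fair coins, the conditional error is $1/2$, so the predictor must refuse almost surely. By absolute continuity, it must then refuse under every other labelling of the same objects. Wang et al. (2026) give an argument of this kind.

The known positive results fall into four groups.

- **High-probability certificates** hold outside an event of probability $\delta$ (Geifman and El-Yaniv, 2017; Angelopoulos et al., 2025; Rava and Gang, 2026). With $t$ examples they keep a margin of order at least $t^{-1/2}$. Such margins accumulate to order $\sqrt J$ refusals (Section 4).
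- **Conformal selection** bounds the expected error proportion in a test batch (Jin and Candès, 2023; Bai and Jin, 2026).
- **Marginal bounds for one test point** hold up to a stability term (Angelopoulos, 2026), or given that a preliminary certificate is correct (Wang et al., 2026).
- **SafePredict** bounds the long-run error rate, even on adversarial data (Kocak et al., 2021).

To our knowledge, no earlier method combines (1) with an asymptotically optimal refusal rate.

**Remark.** Several of our tools are classical. Moving a threshold after each success or failure is the idea behind up-and-down designs (Durham and Flournoy, 1994) and adaptive conformal inference (Gibbs and Candès, 2021). That a stationary reversible queue emits a copy of its input is Burke's theorem (Burke, 1956; Hsu and Burke, 1976; Kelly, 1979). For the single-server queue, Draief et al. (2005) also recover a copy of the service sequence. Our initialization is an instance of the perfect sampler of Fill (1998). What we add is a predictor with this reversible structure, a boundary that needs no error-free rule, and the reuse of examples as independent calibration data.

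## 3 REVERSIBLE PREDICTION

Subsection 3.1 describes the predictor. Subsection 3.2 proves its validity, and Subsection 3.3 counts its refusals. Throughout, fix $0<\epsilon_0<\epsilon<1$ and put

$$r=\frac{\epsilon+\epsilon_0}{2},\qquad \beta=\frac{\epsilon-\epsilon_0}{2},\qquad \theta=\frac{r(1-\epsilon)}{\epsilon(1-r)}\in(0,1).$$

### 3.1 Ladders and the Algorithm

**Ladders.** A *learner* is any measurable map that takes an integer $N\ge2$ and $\lfloor N/8\rfloor$ examples, and returns two rules $f^-,f^+$. Ideally their error rates lie just below and just above $\epsilon$, but validity does not require this. Set

$$M=2\lceil\sqrt N(\log N)^{1/3}\rceil,\qquad m=\lceil N/(\log N)^{1/3}\rceil .$$

We *smooth* both rules: with probability $1/N$, a smoothed rule predicts a uniformly random label and does not write it off. The *ladder* has interior rungs $1,\ldots,M$. The lower half carry the smoothed $f^-$, and the upper half carry the smoothed $f^+$. There are also two boundary rungs, $0$ and $M+1$.

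An *episode* of a rule is a string of examples that ends with the first one on which the rule is decisive. Its charge is the charge of that prediction. For an interior rung $i$, let $p_i$ be the probability that an episode has charge 1. After smoothing, each example ends the episode with either given charge with probability at least $1/(N|\mathcal Y|)$. In particular, $0<p_i<1$. Set $p_0=r$ and $p_{M+1}=1$.

**The index chain.** One step from $Q\in\{0,\ldots,M\}$ is as follows.

1. Draw a token $B\sim\text{Bernoulli}(\epsilon)$ and put $I=Q+B$. If $Q=0$ and $B=1$, reset $I$ to $0$ with probability $\theta$.
2. Draw $L\sim\text{Bernoulli}(p_I)$ and move to $Q'=\max(I-L,0)$.

Let $K$ be the transition matrix. Put $a_1=\epsilon(1-\theta)$ and $a_i=\epsilon$ for $i\ge2$. Then $K$ is an irreducible birth-death chain, and its stationary law $\pi$ is determined by

$$\pi(i-1)\,a_i(1-p_i)=\pi(i)\,(1-\epsilon)p_i,\qquad 1\le i\le M.\tag{3}$$

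**Memory.** The predictor stores one episode for each interior rung. Slots $1,\ldots,Q$ hold episodes of charge 0, and the other slots hold episodes of charge 1. The memory is *stationary* if $Q\sim\pi$ and, given $Q$, the slots are independent episodes of their rungs, conditioned on these charges.

Algorithm 1 works in blocks of $n=2,4,8,\ldots$ decisive predictions. Each block first prepares a stationary memory from a *supply* of examples. The supply consists of a recycled *pool*, followed if necessary by live examples, which are refused. The block then makes its predictions and produces the next pool.

**Algorithm 1** Reversible Prediction
Input: levels $\epsilon_0<\epsilon$, a learner

```
pool ← empty
for n = 2, 4, 8, ... do
    supply ← pool, followed by live examples (refused when read)
    N ← n
    repeat
        run the learner on N and the next ⌊N/8⌋ supply examples
        build the ladder
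        memory ← Start(ladder, m, supply)
        N ← 2N
    until Start has succeeded
    pool ← Run(ladder, memory, n)
```

**Algorithm 2** Run
Input: ladder, memory, length $n$. Output: a pool

```
for j = 1, ..., n do
    draw B_j and I_j from Q as in step 1 of the index chain
    if I_j = 0 then call Fallback
    else if I_j = M+1 then play one live episode of the smoothed f+
    else
        play one live episode of rung I_j; let L_j be its charge
        evict the episode in slot I_j and store the new one
        Q ← I_j − L_j
return the evicted episodes, concatenated from last to first
```

Each evicted episode keeps its internal order. Note that the episode evicted at step $j$ has charge $B_j$, whereas the one stored has charge $L_j$.

The next routine samples from $\pi$ without knowing the $p_i$. For an interior rung it obtains a Bernoulli($p_i$) variable by cutting an episode from the supply. For the boundary rungs, $p_i$ is known.

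**Algorithm 3** Start
Input: ladder, length $m$, supply. Output: a memory, or failure

```
simulate m steps (B_j, I_j, L_j, Q_j) of the index chain from Q_0 = 0
H_m ← M
for j = m, ..., 1 do
    if H_j = Q_j then H_{j−1} ← Q_{j−1}
    else i ← H_j + L_j;  H_{j−1} ← i − (a new Bernoulli(p_i) variable)
if H_0 > 0 then fail
Q ← Q_m
for each slot, cut episodes of its rung from the supply
    until one has the required charge, and store that one
```

The last routine is slow but cautious. Fix a countable algebra that generates the Borel sets of the object space. Let $g_1,g_2,\ldots$ list the deterministic rules without write-offs whose level sets belong to this algebra. Hats denote empirical values.

**Algorithm 4** Fallback
Output: at most one decisive prediction

```
for i = 1, 2, ... do
    refuse i live examples
    on these, minimize ê(g) − ε₀ĉ(g) over g in {g_1, ..., g_i}
    if the minimum is below −sqrt( log(2i³/β) / (2i) ) then
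        apply the minimizer to one live example
        if the prediction was decisive then return
```

Under any $\mathcal D$, every deterministic rule without write-offs agrees with some $g_i$ outside a set of arbitrarily small probability. A randomized rule is an average of deterministic ones. Hence

$$(c(f),e(f))\in\overline{\mathrm{conv}}\{(c(g_i),e(g_i)):i\ge1\}\quad\text{for every rule } f \text{ without write-offs.}\tag{4}$$

### 3.2 Controlling the Joint Law of the Errors

**Theorem 3.1.** *For all $0<\epsilon_0<\epsilon<1$ and every learner, Algorithm 1 is valid at level $\epsilon$.*

*Proof.* We use Propositions 3.2–3.4 below.

Every live example is requested by one consumer: the supply of a block, the interior steps of a block, or a single boundary step. The consumer is determined before the example arrives. The law of the run is therefore unchanged if each consumer reads its own independent i.i.d. tape.

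We extend the run so that it never stalls, and attach a bit $L_j$ to every step of Run.

- At an interior rung, $L_j$ is the charge.
- At rung $M+1$, we put $L_j=1$.
- At rung 0, we put $L_j=1$ if Fallback, on its own tape, makes a wrong prediction. Otherwise $L_j$ is an independent coin, whose bias is chosen so that $L_j$ equals 1 with total probability $r$. Proposition 3.4 makes this possible.

The memory update at rung 0 does not depend on $L_j$. So the algorithm never needs this bit, and the extended run can proceed whether or not Fallback returns. If the repeat loop of a block never ends, we assign that block $n$ independent Bernoulli($\epsilon$) bits and an empty pool.

Let $\xi_1,\xi_2,\ldots$ list the bits of all blocks. The real run agrees with the extended one until it stalls, and makes no decisive prediction afterwards. Thus $\mathrm{err}_j\le\xi_j$ for all $j$.

We now show by induction that, at the start of each block, the earlier bits are independent Bernoulli($\epsilon$) variables, and the supply is an i.i.d. sequence independent of them. This holds for the first block.

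Assume it for the current block. The bits of this block and the next supply are functions of the current supply and of new independent randomness. They are therefore jointly independent of the earlier bits.

Each attempt in the repeat loop reads an unused part of the supply, which is again i.i.d. Condition on which attempt succeeds and on its ladder. By Proposition 3.3 the memory is stationary. By Proposition 3.2 the bits of the block are independent Bernoulli($\epsilon$) variables, and the next supply is i.i.d. and independent of them. This joint law does not depend on the conditioning. It also holds, by construction, if no attempt succeeds. The induction is complete. □

**Proposition 3.2.** *Fix a ladder. Start the extended Run from a stationary memory that is independent of its tapes and coins. Then the memory stays stationary, and $L_1,\ldots,L_n$ are independent Bernoulli($\epsilon$) variables. Moreover, the returned pool, followed by an independent i.i.d. sequence, is an i.i.d. sequence independent of $(L_1,\ldots,L_n)$.*

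*Proof.* Let $W(q;b,i,l;q')$ be the probability that a step from $q$ has $(B,I,L,Q')=(b,i,l,q')$. We claim that

$$\pi(q)\,W(q;b,i,l;q')=\pi(q')\,W(q';l,i,b;q).\tag{5}$$

There are three cases.

- For interior $i$, both sides vanish unless $q=i-b$ and $q'=i-l$. The claim is trivial when $b=l$, and is (3) otherwise.
- For $i=0$ we need $q=q'=0$. The claim reduces to $\epsilon\theta(1-r)=(1-\epsilon)r$, which is the definition of $\theta$.
- For $i=M+1$, the only possible step has $q=q'=M$ and $b=l=1$.

Now include the episodes. Condition on $(B,I,L)=(b,i,l)$ with $i$ interior. The slots below $i$ have charge 0 and those above have charge 1, whatever $b$ and $l$ are. The evicted and stored episodes are episodes of rung $i$ conditioned on charges $b$ and $l$. All these episodes are independent. At a boundary rung, the memory does not change.

Together with (5), this shows that the law of one step is invariant under the simultaneous exchanges

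$$\text{old memory}\leftrightarrow\text{new memory},\qquad B\leftrightarrow L,\qquad \text{evicted episode}\leftrightarrow\text{stored episode}.$$

In particular, the memory stays stationary. By the Markov property, the record of $n$ steps is invariant in law when time is reversed and these exchanges are made. Therefore

$$\big((L_n,\ldots,L_1),\ \text{pool}\big)\ \overset{d}{=}\ \big((B_1,\ldots,B_n),\ \text{newly stored episodes from first to last}\big).\tag{6}$$

On the right, the tokens are independent Bernoulli($\epsilon$) variables. The newly stored episodes form an initial segment of an i.i.d. tape that is independent of the tokens. Given all the other randomness, the length of this segment is a stopping time for the tape. Replacing the unread part of the tape by an independent i.i.d. sequence therefore leaves an i.i.d. sequence independent of the tokens. By (6), the same statements hold on the left. □

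**Proposition 3.3.** *For a fixed ladder and an i.i.d. supply, Start succeeds with probability $K^m(M,0)/\pi(0)$. Given success, its memory is stationary.*

*Proof.* First, $H_j\ge Q_j$ for all $j$. Indeed, if $H_j>Q_j$, then

$$H_{j-1}\ge H_j+L_j-1\ge Q_j+L_j\ge I_j\ge Q_{j-1}.$$

By (5), a path from $0$ to $z$ has $\pi(z)/\pi(0)$ times the probability of its reversal. The reversal starts at $z$ and has the $L_j$ as its tokens.

Consider, then, an index chain started at $z$ and a companion started at $M$. The companion uses the same tokens and new charges until the two meet, and follows the first chain afterwards. Before they meet it is never at 0, so it is itself a chain with matrix $K$. By the inequality above, if the companion ends at 0 then so does the first chain. Summing over paths gives

$$P(Q_m=z,\ H_0=0)=\frac{\pi(z)}{\pi(0)}\,K^m(M,0).$$

This gives the success probability, and shows that $Q_m\sim\pi$ given success. The slots are then filled by rejection sampling from unread examples, so they have the required conditional law. □

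**Proposition 3.4.** *For every $\mathcal D$, Fallback makes a wrong prediction with probability at most $r$. If $\mathcal D$ is $\epsilon_0$-feasible, its expected duration is finite.*

*Proof.* The quantity $\hat e(g)-\epsilon_0\hat c(g)$ averages $i$ independent terms in an interval of length 1. By Hoeffding's inequality and a union bound, stage $i$ applies a rule with $e>\epsilon_0c$ with probability at most $\beta/(2i^2)$. These probabilities sum to less than $\beta$. The remaining applications contribute error probability at most $\epsilon_0P(\text{Fallback returns})$. The total is at most $\beta+\epsilon_0=r$.

If $\mathcal D$ is $\epsilon_0$-feasible, then by (4) some $g_k$ has $e-\epsilon_0c=-\sigma<0$. For large $i$, with probability at least $1/2$, all $i$ empirical values are within $\sigma/4$ of their means. The minimizer then passes the test and has $e-\epsilon_0c\le-\sigma/2$, so its coverage is at least $\sigma/2$. Each late stage thus returns with probability at least $\sigma/4$. Since stage $i$ lasts at most $i+1$ rounds, the expected duration is finite. □

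**Remark.** The proof never compares an interior $p_i$ with $\epsilon$. Given the whole past, the next decisive prediction may well have error probability above $\epsilon$. As in Theorem 2.2, the guarantee concerns the law of the error sequence itself.

### 3.3 Controlling the Number of Refusals

Put $\Delta_N=(\log N)/\sqrt N$. We say that a learner *brackets $\mathcal D$ at cost $(w_N)$*, where $w_N\ge0$, if there are constants $c_0,C_0>0$ and $\mu$ such that, with probability $1-O(N^{-4})$, both its rules satisfy

$$c(f^\pm)\ge c_0,\qquad \Delta_N\le\pm\big(R(f^\pm)-\epsilon\big)\le C_0\Delta_N,\qquad \frac1{c(f^\pm)}+\mu\big(R(f^\pm)-\epsilon\big)\le w_N.\tag{7}$$

Here $1/c(f)$ is the mean length of an episode. So $w_N$ bounds the rounds per decisive prediction of an oracle that mixes episodes of $f^-$ and $f^+$ to reach error rate exactly $\epsilon$. The next theorem says that Algorithm 1 meets this bound up to a logarithmic term.

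Let $n(j)$ be the size of the block containing the $j$-th decisive prediction, so that $j/2\le n(j)\le j+1$. From now on, $C$, $\kappa$ and the constants in $O(\cdot)$ are positive and may depend on $\mathcal D$, $\epsilon$, $\epsilon_0$ and the learner.

**Theorem 3.5.** *Suppose that $\mathcal D$ is $\epsilon_0$-feasible and that the learner brackets $\mathcal D$ at cost $(w_N)$. Then, for $J\ge2$,*

$$\mathbb E\,T_J\le\sum_{j=1}^J w_{n(j)}+O(\log J).$$

*If the learner never writes off predictions, then in the coupling of Theorem 3.1 the expected number of $j$ with $\mathrm{err}_j\ne\xi_j$ is finite.*

*Proof.* We use Proposition 3.6 below, and show that a block of size $n$ has expected overhead $O(1)$.

*Exceptional attempts.* Whatever rules the learner returns, smoothing ensures that an attempt with parameter $N$ reads $O(N^2)$ examples in expectation. By Proposition 3.4, a Run on its ladder also lasts $O(N^2)$ rounds in expectation.

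The first attempt violates (7) with probability $O(n^{-4})$. A later attempt with parameter $N$ takes place only if the preceding one failed. By (7) and Proposition 3.6, this has probability $O(N^{-4})$. Hence the repeat loop ends almost surely. These exceptional attempts and their Runs contribute

$$\sum_{N=n,2n,4n,\ldots}O(N^{-4}N^2)=O(n^{-2})$$

examples and rounds in expectation.

*Predictions.* Suppose the first attempt satisfies (7) and succeeds. The memory is then stationary at every step, so $\mathbb E\,p_I=P(L=1)=\epsilon$. A boundary step has probability at most $\pi(0)+\pi(M)=O(n^{-4})$. Consequently,

$$\mathbb E\big[(p_I-\epsilon)\mathbf 1\{I\text{ interior}\}\big]=O(n^{-4}).$$

Smoothing changes $R(f^\pm)$ and $1/c(f^\pm)$ by $O(1/n)$. Averaging the last inequality of (7) over $I$ now shows that each step lasts at most $w_n+O(1/n)$ rounds in expectation.

Including the exceptional cases, the expected number of boundary steps in the block is $O(n^{-3})$.

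*Preparation.* Each interior step of the preceding block added at least one example to the pool. For $n\ge4$, the pool therefore holds at least $n/2$ examples, less the number of boundary steps in that block.

Under (7), the first attempt reads at most $n/8+S$ examples. Here $S$ is stochastically bounded by a sum $S'$ of $2m+M$ independent geometric variables with a fixed positive parameter. The mean and variance of $S'$ are $o(n)$. For large $n$,

$$\mathbb E\,(S'-3n/8)_+\le\frac{\operatorname{Var}S'}{3n/8-\mathbb ES'}=O(1).$$

Thus preparation refuses $O(1)$ live examples in expectation.

The first $J$ decisive predictions meet $O(\log J)$ blocks, which proves the bound. Without write-offs, $\mathrm{err}_j$ and $\xi_j$ can differ only at boundary steps. The expected numbers of such steps are summable over blocks. □

**Proposition 3.6.** *If (7) holds, then $\pi(0)+\pi(M)=O(N^{-4})$, and Start fails with probability $O(N^{-4})$.*

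*Proof.* We may assume that $N$ is large. Write $\Delta=\Delta_N$. After smoothing, $p_i$ is below $\epsilon$ on the lower half of the ladder and above it on the upper half, by amounts between $\Delta/2$ and $2C_0\Delta$. By (3),

$$\pi(y)\le Ce^{-\kappa\Delta|y-i|}\pi(i)\quad\text{whenever $i$ lies between $M/2$ and $y$,}\tag{8}$$

and $\pi_{\min}\ge\kappa e^{-C\Delta M}/(M+1)$. The constants absorb the factor $1-\theta$ at rung 1. Since $\Delta M\asymp(\log N)^{4/3}$, (8) gives the first claim.

For a function $\varphi$ and $y>M/2$, (8) gives

$$\sqrt{\pi(y)}\,|\varphi(y)-\varphi(M/2)|\le C\sum_{i=M/2+1}^{y}e^{-\kappa\Delta(y-i)/2}\sqrt{\pi(i)}\,|\varphi(i)-\varphi(i-1)|.$$

The analogous bound holds for $y<M/2$. All transition probabilities between neighbouring states are bounded below by a constant. Young's convolution inequality therefore yields

$$\operatorname{Var}_\pi\varphi\le C\Delta^{-2}\sum_{i=1}^M\pi(i)K(i,i-1)\big(\varphi(i)-\varphi(i-1)\big)^2.$$

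So the spectral gap is at least $\kappa\Delta^2$. The holding probabilities are also bounded below, which keeps all eigenvalues a constant distance above $-1$. Hence the absolute spectral gap $\gamma$ is at least $\kappa\Delta^2$.

A reversible chain satisfies $|K^m(x,y)/\pi(y)-1|\le(1-\gamma)^m/\pi_{\min}$ (Levin and Peres, 2017, Chapter 12). By Proposition 3.3, the failure probability is at most

$$\exp\big(-\kappa(\log N)^{5/3}+C(\log N)^{4/3}\big)=O(N^{-4}).\qquad\square$$

We now construct learners that satisfy (7). Each of the resulting predictors is valid for every $\mathcal D$, whether or not the hypotheses below hold.

**Corollary 3.7.** *In each case below there is a learner, not depending on $\mathcal D$, with the stated performance for every $\epsilon_0$-feasible $\mathcal D$ that meets the hypotheses.*

*(a) **All rules.** $\mathbb E\,T_J/J\to1/c^*$.*

*(b) **A VC class.** Let $\mathcal F$ be a countable class of deterministic rules whose decisive sets and error sets form VC classes. Suppose that some $g\in\mathcal F$ has $e(g)<\epsilon_0c(g)$. Let $c^*_{\mathcal F}$ be the supremum of $c(f)$ over finite mixtures $f$ of members of $\mathcal F$ with $e(f)\le\epsilon c(f)$. Then*

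$$\mathbb E\,T_J\le J/c^*_{\mathcal F}+O(\sqrt J\log J).$$

*(c) **A fixed score.** Fix a classifier $h$ and a score $s$, and consider the rules that predict $h(x)$ when $s(x)$ is at most a threshold. Suppose that $s(X)$ has a continuous distribution, and let $\rho(u)$ be the error rate at coverage $u$. Suppose that $u^*=\max\{u:\rho(u)\le\epsilon\}$ lies in $(0,1)$, that $\rho$ is twice continuously differentiable near $u^*$, and that $\rho'(u^*)>0$. Then*

$$\mathbb E\,T_J\le J/u^*+O(\log^3J),$$

*and almost surely $\mathrm{err}_j=\xi_j$ for all but finitely many $j$.*

*Proof.* For a class of VC dimension $d$ and $t$ examples, the largest gap between empirical and true probabilities exceeds $z$ with probability at most $8(t+1)^de^{-tz^2/32}$ (Devroye et al., 1996, Chapters 12–13). For a class of $N$ rules we use Hoeffding's inequality and a union bound instead.

In all three cases, with probability $1-O(N^{-4})$, the estimates $\hat c$ and $\hat e$ are then uniformly accurate to $O(\sqrt{\log N/N})=o(\Delta_N)$. By linearity, this extends to mixtures. We work on this event with $N$ large. Whenever a definition below fails, the learner returns arbitrary fixed rules.

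(b) Choose a mixture $\hat f$ that maximizes $\hat c$ subject to $\hat e\le(\epsilon-2\Delta_N)\hat c$. Obtain $f^\pm$ by writing off predictions of $\hat f$ independently, at the rates that raise its empirical error rate to $\epsilon\pm2\Delta_N$.

Let $\sigma=\epsilon c(g)-e(g)>0$. Any mixture with $e\le\epsilon c$ meets the empirical constraint once it is mixed with $g$ at weight $3\Delta_N/\sigma$. Hence $c(\hat f)\ge c^*_{\mathcal F}-O(\Delta_N)$. It follows that $R(f^\pm)=\epsilon\pm2\Delta_N+o(\Delta_N)$.

Thus (7) holds with $\mu=0$ and $w_N=1/c^*_{\mathcal F}+O(\Delta_N)$. Finally, $\sum_{j\le J}\Delta_{n(j)}=O(\sqrt J\log J)$.

(a) Use the same learner with the class $\{g_1,\ldots,g_N\}$. Fix a small $\eta>0$. By (4) and feasibility, some fixed finite mixture of the $g_i$ has $e<\epsilon c$ and $c\ge c^*-\eta$. So (7) holds with $\mu=0$ and $w_N=1/(c^*-2\eta)$. Let $\eta\to0$ and apply (2).

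(c) Let $f^\pm$ use the largest sample score at which the empirical error rate is at most $\epsilon\pm2\Delta_N$. These rules write nothing off.

The coverages of the sample thresholds form an $o(\Delta_N)$-net of $[0,1]$. At coverages above $u^*/2$, the empirical error rate is within $o(\Delta_N)$ of $\rho$. The function $\rho$ has positive slope on a neighbourhood of $u^*$. To the right of that neighbourhood it exceeds $\epsilon$ by a constant, by continuity and the maximality of $u^*$. The coverages $u^\pm$ of $f^\pm$ therefore satisfy

$$u^\pm=u^*+O(\Delta_N),\qquad\rho(u^\pm)=\epsilon\pm2\Delta_N+o(\Delta_N).$$

Take $\mu=1/((u^*)^2\rho'(u^*))$. The function $1/u+\mu(\rho(u)-\epsilon)$ has zero derivative at $u^*$. So (7) holds with $w_N=1/u^*+O(\Delta_N^2)$. The block of size $2^k$ contributes $O(k^2)$ to the excess, and these terms sum to $O(\log^3J)$. □

**Remark.** Part (c) needs no monotonicity away from the crossing. It covers conjugate predictors: take $h$ to be the most conforming label and $s$ to be minus the second smallest non-conformity score.

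## 4 LOWER BOUNDS

This section shows that a logarithmic excess of refusals is necessary, and that some gap between $\epsilon_0$ and $\epsilon$ is necessary too.

Let $\epsilon<1/4$. For $u\in(4\epsilon,1)$, let $\mathcal D_u$ have $X$ uniform on $[0,1]$, binary labels, and $P(Y=1\mid X=x)=2\epsilon x/u$. These laws satisfy the hypotheses of Corollary 3.7(c), with $h=0$, $s(x)=x$ and $u^*=u$.

**Theorem 4.1.** *For each $\epsilon<1/4$ there is $\kappa>0$ such that, for every valid predictor and every $J\ge2$, some $\mathcal D_u$ gives*

$$\mathbb E\,T_J\ge J/u+\kappa\log J.$$

*Proof.* We may assume that $\mathbb ET_J<\infty$ for all $u$. Among rules of coverage $c$, the error mass is smallest for the rule that predicts 0 on $[0,c]$. Thus $e\ge\epsilon c^2/u$, and

$$2c-e/\epsilon\le u-(c-u)^2/u\le u-(c-u)^2.$$

Let $c_t$ be the coverage of the rule used in round $t$. Sum this inequality over $t\le T_J$ and take expectations. Since $T_J\ge J$,

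$$u\,\mathbb ET_J-J\ \ge\ \frac{\epsilon J-\mathbb EV_J}{\epsilon}+\sum_{t=1}^J\mathbb E(c_t-u)^2.\tag{9}$$

Validity makes the first term on the right nonnegative.

The law of $X$ does not depend on $u$, so $c_t$ is a randomized estimator of $u$ based on $t-1$ examples. The Fisher information per example is at most $1/u^2\le(4\epsilon)^{-2}$. Fix a smooth prior with compact support in $(4\epsilon,1)$ and finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) bounds the prior average of $\mathbb E(c_t-u)^2$ below by

$$\frac{1}{(t-1)(4\epsilon)^{-2}+I_0}.$$

Summing over $t\le J$ proves the claim. □

**Remark.** Inequality (9) also gives the price of a safety margin. If the $j$-th decisive prediction has error probability at most $\epsilon-\kappa/\sqrt j$ for all $j$, the excess refusals are of order at least $\sqrt J$.

**Proposition 4.2.** *Let $\epsilon<1/2$ and $\mathcal Y=\{0,1\}$. For every valid predictor there is an $\epsilon$-feasible distribution under which it refuses forever with positive probability.*

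*Proof.* Let the object be constant, and let $P(Y=1)=p$. This law is $\epsilon$-feasible whenever $\min(p,1-p)<\epsilon$. Suppose that $T_1<\infty$ almost surely for all such $p$.

Under $p=1$, validity gives a round $t$ and a number $\kappa>0$ such that, with probability $\kappa$, the first decisive prediction occurs in round $t$ and equals 1. Under any $p\in[\epsilon/2,\epsilon)$, the same event has probability at least $\kappa'=\kappa(\epsilon/2)^t$. Hence

$$P(\mathrm{err}_1=1)\ge p+\kappa'(1-2p).$$

For $p$ close to $\epsilon$ this exceeds $\epsilon$, contradicting validity. □

## 5 DISCUSSIONS

Conformal prediction obtains independent errors from the symmetry of ranks. Here they come from symmetry in time, which does not need the loss to be monotone in a threshold. The same symmetry, through (6), explains the small number of refusals. An example can be answered first and used for calibration later, without making future errors depend on past ones.

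The guarantee is indexed by decisive predictions. It does not bound the error probability given that a particular round is decisive, which Section 2.3 shows to be impossible. When no rule is accurate enough, it is met by eventually refusing everything. It also relies on i.i.d. data and on seeing every label.

Validity is exact from the first prediction, but the refusal bounds are asymptotic. Their constants depend on the distribution and may be very large, since our parameters were chosen to keep the proofs short. We have run no experiments. The exact order of the excess for smooth scores, between $\log J$ and $\log^3J$, remains open.
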